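# On the Price of Active Labeling in Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning is most useful when labels are scarce, which is also when one would like to choose them actively. Al-Shedivat, Li, Xing and Talwalkar proposed active meta-learning, but their bound on the transfer risk and its later refinements require independent training tasks, and active labeling destroys this independence. We remove the requirement and determine the resulting worst-case rate. Consider $n$ tasks, a bounded $\gamma$-smooth nonconvex meta-loss, and $T$ stochastic gradient steps of size at most $c/t$. Put $a=c\gamma$ and $\lambda=\ln(4/\delta)$. For every unbiased labeling rule, however it depends on the past, the meta-generalization error is
$$O\Big(\sqrt{\lambda/n}+(\lambda T^{2a})^{1/(1+2a)}/n\Big)$$
with probability $1-\delta$, in any dimension. We prove a lower bound that matches in $n$, $T$ and $\delta$, and show that a choice between two unlabeled points per task already forces the exponent of $T$. For independent tasks, the upper bound holds with $a$ in place of $2a$, which improves the best known tail bound.

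## 1 Introduction

A meta-learner with a limited labeling budget has two natural ways to stretch it. It can revisit the tasks it has already labeled, and it can use what it has learned to decide which points to label next. The active meta-learning algorithm of Al-Shedivat et al. [1] does both.

The main theorem of [1] accounts only for the first. It bounds the meta-generalization error of the stochastic gradient method (SGM) by $O(T\sqrt{\ln(1/\delta)/n})$, plus a within-task term when no query set is held out. The proof uses algorithmic stability, which compares runs that differ in one task. Under active labeling, a change in one task can change the labeled points of all later tasks, so that comparison no longer applies.

In this work, we compare the run with *shadow runs*, which keep the first $k$ tasks and replace the later ones by their means. This yields a bound that is smaller than that of [1] and needs no independence. It also shows that adaptivity has a cost, which we determine up to constants.

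**Contributions.**

1. We bound the meta-generalization error of a single run with actively labeled tasks. The bound does not depend on the dimension or on the complexity of the labeling rule, and both the outer and the inner loop may be active (Theorems 1 and 2).
2. We prove matching lower bounds for unbiased rules (Theorem 3). Active labeling raises the worst-case exponent of $T$ from at most $a/(1+a)$ to exactly $2a/(1+2a)$.
3. In the original setting of independent tasks, we obtain a single-run bound whose $T$-dependent term grows sublinearly in $\ln(1/\delta)$.

## 2 Related Work

**Meta-learning theory.** Transfer risk is due to Baxter [2], and its analysis through stability to Maurer [3]. Chen et al. [4] and Al-Shedivat et al. [1] combined that analysis with the stability of SGM [5]. Guan et al. [6] obtained sharper tails, and Wang and Arora [7] treated convex and weakly convex losses. These results concern independent tasks.

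**Stability.** Hardt et al. [5] proved expected stability $O(T^{a/(1+a)}/n)$, and we borrow their device of discarding the examples that are used first. Nguyen-Cung and Nguyen [9] removed a factor $\log n$ from the moment inequality of Bousquet et al. [8], and later allowed unequal sensitivities through their root mean square [10]. Combining [5] with [9] gives the best earlier bound that we know. Zhang et al. [11] state a smaller stability bound for $T>n$ (see also [6]). Appendix C explains why we do not use it as the benchmark.

**Active learning.** Importance weighting is a standard way to make label selection unbiased [12]. Risk bounds for adaptively collected data usually depend on the complexity of the model class [13]. Our condition on unweighted rules is modeled on sensitivity in performative prediction [14].

**Techniques.** Amir et al. [15] compared gradient descent with its population trajectory for independent data and convex losses. Our hard instances use two known ideas: exponentially many directions, one of which fits the sample [16], and amplification by negative curvature [11]. To our knowledge, the analysis under adaptive labeling and the resulting rate are new.

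## 3 Background

### 3.1 Meta-learning Formulation

Tasks are data distributions $\mathcal D_i$ drawn independently from $\mathbb P$. An algorithm $A_\theta$, with $\theta\in\mathbb R^d$, maps a support set of $m$ labeled points to a model. Any random seed of $A_\theta$ is drawn once with the task. If $R(\cdot,\mathcal D)$ denotes the risk of a model, the transfer risk is
$$\mathbb E_{\mathcal D\sim\mathbb P}\,\mathbb E_{S\sim\mathcal D^m}\,R(A_\theta(S),\mathcal D).\tag{1}$$

Let $\mathcal H_i$ be the history before task $i$ is drawn. A labeling rule produces a support set $S_i$ and a weight $w_i\ge0$ with $\mathbb E[w_i\mid\mathcal H_i]=1$. Unweighted rules have $w_i=1$. The meta-objective is $\mathcal L=\frac1n\sum_i f_i$, where $f_i(\theta)$ is $w_i$ times the average loss of $A_\theta(S_i)$ on one of two sets:

- a query set drawn afresh from $\mathcal D_i$ (the *Q-estimator*);
- the support set $S_i$ itself (the *empirical estimator*).

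Write $\mathbb E_i[\cdot]=\mathbb E[w_i\,\cdot\mid\mathcal H_i]$ and define, for each fixed $\theta$,
$$\mathcal R(\theta)=\frac1n\sum_{i=1}^n\mathbb E_i\,R(A_\theta(S_i),\mathcal D_i).\tag{2}$$
This equals (1) under random or importance-weighted labeling. For an unweighted active rule, it is the transfer risk when a new task is labeled by one of the $n$ rules used in training, chosen uniformly.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. A function is $\gamma$-smooth if its gradient is $\gamma$-Lipschitz. Throughout, $\delta\in(0,1)$ and $\lambda=\ln(4/\delta)$.

### 3.2 Passive and Active Training

Let $f_1,\dots,f_n:\mathbb R^d\to[0,M]$ be random $L$-Lipschitz, $\gamma$-smooth functions. A *run* starts from a fixed $\theta_0$ and takes the steps
$$\theta_t=\theta_{t-1}-\alpha_t\nabla f_{i_t}(\theta_{t-1}),\qquad t=1,\dots,T,$$
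with deterministic step sizes $0\le\alpha_t\le c/t$. With $F_i(\theta)=\mathbb E[f_i(\theta)\mid\mathcal H_i]$, its *gap* is
$$\operatorname{gap}=\frac1n\sum_{i=1}^n\big(F_i(\theta_T)-f_i(\theta_T)\big).$$

**Definition 1.** A run is *passive* if the tasks are i.i.d. and the index sequence is independent of them.

A run is *active*, with integer pace $r\ge1$ and sensitivity $\kappa\ge0$, if $T\ge rn$, the function $f_i$ is generated just before step $r(i-1)+1$, and two conditions hold.

- **A1.** The index $i_t$ is uniform on $[n_t]$, where $n_t=\min\{n,\lceil t/r\rceil\}$, and is independent of everything generated before step $t$.
- **A2.** Let $\phi_i=\theta_{r(i-1)}$. There is a deterministic $F$, differentiable in its first argument, such that $F_i=F(\cdot\,;\phi_i)$ and, for all $\theta,\phi,\phi'$,
$$\|\nabla_\theta F(\theta;\phi)-\nabla_\theta F(\theta;\phi')\|\le\kappa\|\phi-\phi'\|.$$

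We call $H=T/r$ the *horizon*, and call the run *unbiased* if $F$ does not depend on $\phi$, so that $\kappa=0$.

An active run is Algorithm 1 of [1] with one task per update and one acquisition every $r$ updates. Two families of rules satisfy A2. In both, a rule selects an $m$-tuple $e$ of distinct positions in an i.i.d. pool $X$ whose labels are initially hidden.

**Importance-weighted rules.** The rule selects $e$ with probability $\pi_i(e)>0$, which may depend arbitrarily on $\mathcal H_i$ and $X$. It sets $w_i=\mu(e)/\pi_i(e)$, where $\mu$ is uniform. Under $\mathbb E_i$ the selection is uniform, so the run is unbiased. Here $M,L,\gamma$ refer to the weighted losses.

**Unweighted rules.** The rule selects $e$ from $\pi(\cdot\mid X,\phi_i)$, where
$$\mathbb E_X\,\mathrm{TV}\big(\pi(\cdot\mid X,\phi),\pi(\cdot\mid X,\phi')\big)\le s\|\phi-\phi'\|.$$
Gradients have norm at most $L$, so A2 holds with $\kappa=2Ls$. Because of the average over $X$, the rule itself may be deterministic and discontinuous.

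## 4 Analysis

We first bound the gap of a run, then apply the bound to both loops of a meta-learner, and finally show that it is tight. Proofs are in Appendices A and B.

### 4.1 Meta-generalization Without Independent Tasks

**Theorem 1.** *Let $a=c(\gamma+\kappa)$, with $\kappa=0$ for passive runs. There is a constant $C$, depending only on $M,L,\gamma,c,\kappa$, with the following properties.*

1. *Suppose the run is active and $\operatorname{Var}(f_i(\theta)\mid\mathcal H_i)\le\sigma^2$ for all $i$ and $\theta$ (one may always take $\sigma=M/2$). With probability at least $1-\delta$,*
$$|\operatorname{gap}|\le\sigma\sqrt{\frac{2\lambda}{n}}+C\,\frac{(\lambda H^{2a})^{1/(1+2a)}}{n}.\tag{3}$$
*Moreover, $|\mathbb E\operatorname{gap}|\le CH^{2a/(1+2a)}/n$.*

2. *Suppose the run is passive. With probability at least $1-\delta$,*
$$|\operatorname{gap}|\le C\sqrt{\frac\lambda n}+C\,\frac{(\lambda T^{a})^{1/(1+a)}}{n}.\tag{4}$$
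*Moreover, $|\mathbb E\operatorname{gap}|\le CT^{a/(1+a)}/n$.*

The probabilities are over both the data and the indices. The passive bound in expectation is that of [5].

In the next statement, primes mark the constants of the outer loop.

**Theorem 2.** *Let the outer loop be an active or passive run on the task losses, with output $\hat\theta$. Let $B'$ be the right-hand side of (3) or (4), respectively, computed from $M',L',\gamma',c',\kappa',T'$. With probability at least $1-\delta$, the following hold.*

1. *For the Q-estimator,*
$$|\mathcal R(\hat\theta)-\mathcal L(\hat\theta)|\le B'.$$

2. *For the empirical estimator, suppose that for every $i$ and $\theta$, under $\mathbb E_i$ and given $\mathcal D_i$, the algorithm $A_\theta$ is a $T$-step run on the $m$ point losses. Suppose each point loss has conditional mean $R(\cdot,\mathcal D_i)$. The initial point may be any function of $\theta$. Then*
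$$|\mathcal R(\hat\theta)-\mathcal L(\hat\theta)|\le B'+C\,\frac{T^{b/(1+b)}}{m},$$
*where $b=c\gamma$ if the inner run is passive and $b=2c\gamma$ if it is active.*

The table compares the bounds for the Q-estimator. Constants and primes are omitted, $r=1$ and $\kappa=0$.

| Result | Labeling | Bound |
|---|---|---|
| [1], main theorem | passive | $T\sqrt{\lambda/n}$ |
| [1], appendix | passive | $T^{a/(1+a)}\sqrt{\lambda/n}$ |
| [5] with [9], gap averaged over indices | passive | $\sqrt{\lambda/n}+\lambda\,T^{a/(1+a)}/n$ |
| Theorem 2, single run | passive | $\sqrt{\lambda/n}+\lambda^{1/(1+a)}\,T^{a/(1+a)}/n$ |
| Theorem 2, single run | active | $\sqrt{\lambda/n}+\lambda^{1/(1+2a)}\,T^{2a/(1+2a)}/n$ |

The second term in the last row is at most the *square* of the sharper bound of [1].

### 4.2 Tightness

**Theorem 3.** *Fix $M,L,\gamma,c>0$ and let $a=c\gamma$. There are $c_0>0$ and $n_0$ such that the following hold for all $n\ge n_0$, $r\ge1$ and $T\ge rn$. In parts 1 and 2, the outer loop is an unbiased active run with these constants, on the Q-estimator. The rule is unweighted, each task has one support point and one query point, and $\mathcal R$ equals (1).*

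1. *Let $\alpha_t=c/t$. For each $\delta\le10^{-3}$ there is a problem in dimension at most $n$ for which, with probability at least $\delta$,*
$$\mathcal R(\hat\theta)-\mathcal L(\hat\theta)\ge c_0\min\Big\{1,\ \sqrt{\frac\lambda n}+\frac{(\lambda H^{2a})^{1/(1+2a)}}n\Big\}.$$
*There is also a problem for which the expectation of the left side is at least $c_0\min\{1,H^{2a/(1+2a)}/n\}$.*

2. *There is a problem in dimension $9n^2$, with non-increasing $\alpha_t\le c/t$ and only two unlabeled candidates per task, for which, with probability at least $10^{-3}$,*
$$\mathcal R(\hat\theta)-\mathcal L(\hat\theta)\ge c_0\min\{1,H^{2a/(1+2a)}/n\}.$$

*The inner term is tight as well. For $T\ge m\ge n_0$, there is a problem with an active $T$-step inner loop whose empirical estimator satisfies $\mathbb E[\mathcal R(\hat\theta)-\mathcal L(\hat\theta)]\ge c_0\min\{1,T^{2a/(1+2a)}/m\}$ for any number of tasks.*

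**Observations.**

- **O1.** Under unbiased active labeling, the worst-case gap vanishes if and only if $H=o(n^{1+1/(2a)})$. For $a=r=1$, this allows $T=o(n^{3/2})$ steps, whereas the sharper bound of [1] needs $T=o(n)$.
- **O2.** The passive rate is false under active labeling. At $r=1$ and $T\asymp n^{1+1/(2a)}$, every passive run has expected gap $O(n^{-1/(2+2a)})$, while an unbiased active run can have constant expected gap.
- **O3.** If $a<1/2$ and $H=o(n^{1/2+1/(4a)})$, then for fixed $\sigma>0$ and $\delta$ the bound (3) is $(1+o(1))\,\sigma\sqrt{2\lambda/n}$. Any reduction in variance achieved by the rule then passes to the bound. This gives a precise form to the suggestion in [1] that active selection improves the constants.

### 4.3 Implications for Meta-learning with Limited Supervision

**Pacing the budget.** The bound (3) depends on $T$ only through $T/r$. Spreading acquisitions over the whole run, with $r=\lfloor T/n\rfloor$, gives $\sigma\sqrt{2\lambda/n}+O((\lambda/n)^{1/(1+2a)})$ for every $T\ge n$.

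**Unbiased labels can still overfit.** In our hard instances, the rule never changes the mean of a gradient. It only directs the noise of later tasks toward parameters that fit earlier tasks, and negative curvature amplifies that noise.

## 5 Conclusion

We have strengthened the meta-generalization bound of [1], extended it to actively labeled tasks, and shown that the extension is optimal for unbiased rules.

Some limitations remain. Our constants are not optimized, and we do not claim that (4) is optimal, or that (3) is optimal when $\kappa>0$. The lower bound that matches in $\delta$ uses an unrestricted unlabeled pool. The theorems concern exact stochastic gradients of the meta-objective, so they do not cover first-order approximations such as Reptile without a further argument.

## A Proofs of the Upper Bounds

Put $g_i=F_i-f_i$. This function is bounded by $M$ in absolute value, $2L$-Lipschitz and $2\gamma$-smooth. Let $I=(i_1,\dots,i_T)$. The constant $C$ may change from line to line. We repeatedly use $\prod_{j=t+1}^T(1+a/j)\le(T/t)^a$.

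### A.1 Known Inequalities

**Fact 1** ([17, Theorem 3.5]). If $X_j$ are martingale differences in a Euclidean space, $\|X_j\|\le b_j$ and $b^2=\sum_jb_j^2$, then $\Pr(\|\sum_jX_j\|\ge x)\le2e^{-x^2/(2b^2)}$. Integrating gives $\|\sum_jX_j\|_q\le b\sqrt{2q}$ for $q\ge2$.

**Fact 2** ([18]). If $X_1,\dots,X_n$ are real martingale differences with $|X_j|\le M$ and conditional variances at most $\sigma^2$, then $|\sum_jX_j|\le\sigma\sqrt{2n\lambda}+2M\lambda/3$ with probability at least $1-2e^{-\lambda}$.

**Fact 3** ([9, Theorem 1]). Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates. Suppose that $\mathbb E[u_i(Z)\mid Z_{-i}]=0$, that $|\mathbb E[u_i(Z)\mid Z_i]|\le M$, and that changing one $Z_j$ with $j\ne i$ changes $u_i$ by at most $\beta$. Then $\|\sum_iu_i\|_p\le16pN\beta+M\sqrt{2pN}$ for $p\ge2$.

Fact 3 is used only for (4).

### A.2 Active Runs

Let $\mathcal F_{i-1}=\mathcal H_i\vee\sigma(I)$ for $i\le n$, and let $\mathcal F_n$ contain everything. By A1, the indices drawn after $f_i$ are jointly independent of $(\mathcal H_i,f_i)$. Hence $f_i$ has the same conditional law given $\mathcal F_{i-1}$ as given $\mathcal H_i$. For every $\mathcal F_{i-1}$-measurable point $\vartheta$, it follows that
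$$\mathbb E[g_i(\vartheta)\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\nabla g_i(\vartheta)\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[g_i(\vartheta)^2\mid\mathcal F_{i-1}]\le\sigma^2.\tag{5}$$

For $1\le k<n$, define the *shadow run* $\tilde\theta_t$ with the same initial point, step sizes and indices. At step $t$, with $i=i_t$, it uses the gradient $\nabla f_i(\tilde\theta_{t-1})$ if $i\le k$. Otherwise it uses $\nabla F(\tilde\theta_{t-1};\tilde\phi_i)$, where $\tilde\phi_i=\tilde\theta_{r(i-1)}$. This is well defined because $r(i_t-1)<t$. The whole shadow run is $\mathcal F_k$-measurable. Call its endpoint $\vartheta_k$.

**Lemma 4.** *For $q\ge2$, we have $\|\theta_T-\vartheta_k\|_q\le C\sqrt{q/k}\,(H/k)^a$.*

*Proof.* Let $D_t=\|\theta_t-\tilde\theta_t\|$, which is zero for $t\le rk$. For $i>k$,
$$\nabla f_i(\theta)-\nabla F(\tilde\theta;\tilde\phi_i)=\big[\nabla f_i(\theta)-\nabla f_i(\tilde\theta)\big]-\nabla g_i(\tilde\theta)+\big[\nabla F(\tilde\theta;\phi_i)-\nabla F(\tilde\theta;\tilde\phi_i)\big].$$
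Set $N_{j,i}=\mathbf 1\{i>k\}\nabla g_i(\tilde\theta_{j-1})$. Summing the updates gives
$$D_t\le\Big\|\sum_{j=rk+1}^t\alpha_jN_{j,i_j}\Big\|+\sum_{j=rk+1}^t\alpha_j\big(\gamma D_{j-1}+\kappa D_{r(i_j-1)}\big).\tag{6}$$

Tasks are reused, so the first sum need not be a martingale. We split it using $\bar N_j=n_j^{-1}\sum_{i\le n_j}N_{j,i}$. Put $\epsilon=Lc\sqrt{2q/k}$.

- The vectors $N_{j,i}$ with $i\le n_j$ are determined before step $j$. By A1, the terms $\alpha_j(N_{j,i_j}-\bar N_j)$ are martingale differences in the time $j$, with norm at most $4Lc/j$. Since $\sum_{j>rk}j^{-2}\le1/k$, Fact 1 bounds the $L^q$ norm of their sum by $4\epsilon$.
- For fixed $j$, the vectors $N_{j,i}$ are martingale differences in the task index $i$, by (5). Since $n_j>k$, Fact 1 gives $\alpha_j\|\bar N_j\|_q\le2\epsilon/j$.

Let $d_t=\max_{j\le t}\|D_j\|_q$. The index $i_j$ is independent of $D_0,\dots,D_{j-1}$, so $\|D_{r(i_j-1)}\|_q\le d_{j-1}$. Taking norms in (6) yields
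$$d_t\le4\epsilon+\sum_{j=rk+1}^t\frac{2\epsilon+a\,d_{j-1}}j.$$
The discrete Grönwall inequality, applied to $d_t+2\epsilon/a$, gives $d_T\le(4+2/a)\,\epsilon\,(T/(rk))^a$. ∎

**Proof of Theorem 1, part 1.** Fix $p\ge1$ and let $k_0=\lceil(pH^{2a})^{1/(1+2a)}\rceil$. We will take $p=1$ for the expectation and $p=\lambda$ for the tail. If $k_0\ge n$, the claim in question follows from $|\operatorname{gap}|\le M$.

Otherwise, let $k$ range over the numbers $k_0,2k_0,4k_0,\dots$ that are less than $n$, and put $G_k=\sum_{k<i\le\min\{2k,n\}}g_i$. Then $n\cdot\operatorname{gap}=Y+Z$, where
$$Y=\sum_kG_k(\vartheta_k),\qquad Z=\sum_{i\le k_0}g_i(\theta_T)+\sum_k\big(G_k(\theta_T)-G_k(\vartheta_k)\big).$$
In $Y$, each $g_i$ is evaluated at an $\mathcal F_{i-1}$-measurable point. By (5), $\mathbb EY=0$ and Fact 2 applies to $Y$.

The function $G_k$ is $2\gamma k$-smooth, so
$$|G_k(\theta_T)-G_k(\vartheta_k)|\le\|\nabla G_k(\vartheta_k)\|\,\|\theta_T-\vartheta_k\|+\gamma k\|\theta_T-\vartheta_k\|^2.$$
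By (5) and Fact 1, $\|\nabla G_k(\vartheta_k)\|_{2p}\le4L\sqrt{pk}$. Now use Cauchy–Schwarz, Lemma 4 with $q=2p$, and $H\ge n>k$. The right side then has $L^p$ norm at most $Cp(H/k)^{2a}$. These bounds form a geometric series, so
$$\|Z\|_p\le Mk_0+Cp(H/k_0)^{2a}\le C(pH^{2a})^{1/(1+2a)}.$$

Taking $p=1$ proves the bound in expectation. For $p=\lambda$, Markov's inequality gives $|Z|\le e\|Z\|_p$ except with probability $e^{-\lambda}$. Together with Fact 2, the failure probability is at most $3e^{-\lambda}<\delta$. Finally, $k_0<n\le H$ forces $\lambda\le H$, and hence $\lambda\le(\lambda H^{2a})^{1/(1+2a)}$. The term $2M\lambda/3$ is therefore absorbed, and (3) follows. ∎

### A.3 Passive Runs

**Proof of Theorem 1, part 2.** Condition on $I$ and consider replacing $f_i$. A step with $i_t=i$ adds at most $2L\alpha_t$ to the distance between the two runs. Any other step multiplies the distance by at most $1+a/t$. Thus $\theta_T$ moves by at most
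$$b_i=2L\sum_{t:\,i_t=i}\alpha_t(T/t)^a.$$
Fix an integer $k\ge1$, and let $U$ be the set of indices not used in the first $k$ steps. At most $k$ indices lie outside $U$, and
$$\sum_{i\in U}b_i\le2LcT^a\sum_{t>k}t^{-1-a}\le B:=\frac{2L}\gamma\Big(\frac Tk\Big)^a.$$

Following [8], let $\theta_T^{(i)}$ be the output when $f_i$ is replaced by an independent copy, and let $u_i$ be the average of $g_i(\theta_T^{(i)})$ over that copy. Then $|u_i|\le M$ and $|u_i-g_i(\theta_T)|\le2Lb_i$. Also, $u_i$ has mean zero given the other tasks, and changing $f_j$ for $j\ne i$ changes $u_i$ by at most $2Lb_j$. In particular $n|\mathbb E\operatorname{gap}|\le Mk+2LB$, and $k=\lceil T^{a/(1+a)}\rceil$ gives the bound in expectation.

For the tail, partition $U$ into $U_0=\{b_i\le B/n\}$ and $U_j=\{2^{j-1}B/n<b_i\le2^jB/n\}$ for $j\ge1$. Then
$$|U_j|\le2^{1-j}n,\qquad\sum_j|U_j|\,2^jB/n\le3B.$$
Apply Fact 3 to each $U_j$, conditionally on the tasks outside it, with $\beta=2L\cdot2^jB/n$. Summing over $j$ gives, for $p\ge2$,
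$$\|n\cdot\operatorname{gap}\|_p\le Mk+2LB+96pLB+7M\sqrt{pn}.$$
Take $p=2\lambda$ and $k=\lceil(\lambda T^a)^{1/(1+a)}\rceil$, and apply Markov's inequality. The resulting bound does not depend on $I$. ∎

### A.4 Proof of Theorem 2

For the Q-estimator, the query set is fresh, so $F_i(\theta)=\mathbb E_iR(A_\theta(S_i),\mathcal D_i)$. Hence $\mathcal R(\hat\theta)-\mathcal L(\hat\theta)$ is the gap of the outer run.

For the empirical estimator, we use the decomposition of [3]. The difference is the outer gap plus the value at $\hat\theta$ of $\mathcal R-\frac1n\sum_iF_i$. For each fixed $\theta$, this last function is an average of expected gaps of inner runs. Theorem 1 bounds it by $CT^{b/(1+b)}/m$, uniformly in $\theta$. ∎

## B Proofs of the Lower Bounds

Constants in this section depend only on $M,L,\gamma,c$. A *sign* is a uniform random element of $\{\pm1\}$.

### B.1 Building Blocks

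**The mean loss.** Put $\rho=\min\{\sqrt{M/(20\gamma)},\,L/(2\gamma)\}$ and
$$P(s)=\gamma\min\{s,\ \rho,\ (6\rho-s)_+/2\},\qquad\Phi(\theta)=\frac M2-\int_0^{\|\theta\|}P(s)\,ds.$$
Then $\Phi$ takes values in $[M/4,M/2]$, and $\|\nabla\Phi\|\le\gamma\rho$. At almost every radius $s$, its Hessian has eigenvalues $-P'(s)$ and $-P(s)/s$. Their absolute values are at most $\gamma$, and at most $\gamma/2$ when $s\ge2\rho$.

**Interpolation.** We use a special case of the extension theorem of Wells [19]. If $g:K\to\mathbb R$, with $K\subset\mathbb R^d$, satisfies $|g(x)-g(y)|\le\frac N4\|x-y\|^2$, then some $N$-smooth $G:\mathbb R^d\to\mathbb R$ has $G=g$ and $\nabla G=0$ on $K$.

Let $(K_v)_{v\in V}$ be subsets of the unit sphere at pairwise distance at least $\Delta$, and put $N=8/\Delta^2$. For each $\xi\in\{\pm1\}^V$ we obtain an $N$-smooth $G_\xi$ with $G_\xi=\xi(v)$ and $\nabla G_\xi=0$ on $K_v$. If all the sets are empty, take $G_\xi=0$. On the unit ball, $\|\nabla G_\xi\|\le2N$ and $|G_\xi|\le1+2N$.

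**Pushes and probes.** Fix infinitely differentiable $\chi,\zeta:[0,\infty)\to[0,1]$. Let $\chi=1$ on $[0,2\rho]$ and $\chi=0$ on $[3\rho,\infty)$. Let $\zeta=0$ on $[0,3\rho]$ and $\zeta=1$ on $[4\rho,\infty)$. For a unit vector $u$, define the *push* and the *probe*
$$h_u(\theta)=\eta\,\chi(\|\theta\|)\langle u,\theta\rangle,\qquad\psi_\xi(\theta)=\eta\,\zeta(\|\theta\|)\,G_\xi(\theta/\|\theta\|).$$
The first two derivatives of $\|\theta\|$ and $\theta/\|\theta\|$ have dimension-free bounds on $\{\|\theta\|\ge2\rho\}$. So we can choose $\eta>0$, depending only on $\Delta$ and the constants, such that all pushes and probes are bounded by $M/8$, are $(\gamma\rho/4)$-Lipschitz, and are $(\gamma/4)$-smooth. We also require
$$6\eta\max|\chi'|\le\gamma,\qquad\eta ce^a\le\rho.\tag{7}$$

Call a function *admissible* if it has the form $\Phi\pm h_u\pm\psi_\xi$, where either perturbation may be absent. Both perturbations are affine on the ball of radius $2\rho$. Hence admissible functions are $\gamma$-smooth, $L$-Lipschitz and $[0,M]$-valued.

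**Realization as meta-learning.** In our problems, $\mathbb P$ is concentrated on one distribution. Its input is uniform on a finite set and its label is an independent sign. A prediction is a pair of costs in $[0,M]$, and the loss is the cost assigned to the true label. Thus any $[0,M]$-valued function of $\theta$, the support point $(x,y)$ and the query point $(x',y')$ is the Q-estimator loss of some family $A_\theta$.

Our losses are $\Phi$ plus terms proportional to $y$ or $y'$. The rule does not see these labels when it chooses $x$. Therefore $F_i=\Phi$, the run is unbiased, and (1) and (2) both equal $\Phi$. We always take $\theta_0=0$.

**Growth.** Put $T_1=\lfloor e^{-6/a}T\rfloor-1$. Below, $1\le k\le\varepsilon n$ for a small constant $\varepsilon$, and $n_0$ is chosen last. We may thus assume $3k\le n$ and $3rk\le e^{-6/a}T/2\le T_1$. From $\ln(1+x)\ge x-x^2/2$ we get
$$\prod_{t=3rk+1}^{T_1}\Big(1+\frac at\Big)\ge e^{-a^2}\Big(\frac{T_1}{6rk}\Big)^a\ge c_1\Big(\frac Hk\Big)^a.\tag{8}$$

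**Lemma 5.** *Consider a run on admissible functions with $\alpha_t=c/t$ for $t>T_1$. If the norm of the iterate is at least $\rho$ at some time up to $T_1$, then it never decreases afterwards, and $\|\theta_T\|\ge4\rho$.*

*Proof.* At radii in $[\rho,4\rho]$, the outward component of $-\nabla f_i$ is at least $\gamma\rho/2$. At larger radii it equals $P\ge0$. A step increases the norm by at least $\alpha_t$ times this component. Finally,
$$\frac{\gamma\rho}2\sum_{t=T_1+1}^T\frac ct\ge\frac{a\rho}2\ln\frac{T+1}{T_1+1}\ge3\rho.\qquad∎$$

Call $i\in(k,2k]$ *frequent* if it is drawn at least $r/6$ times during the steps in $(2rk,3rk]$.

**Lemma 6.** *With probability at least $1/32$, at least $k/32$ indices are frequent.*

*Proof.* The number of draws of $i$ has mean $\mu\ge r/3\ge1/3$ and second moment at most $\mu+\mu^2$. By Paley–Zygmund, it is at least $\mu/2$ with probability at least $\mu/(4+4\mu)\ge1/16$. So the fraction of frequent indices lies in $[0,1]$ and has mean at least $1/16$, which implies the claim. ∎

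**Lemma 7.** *Let $y_i$ be independent signs and $W_i\ge0$ fixed weights, at least $N$ of which are at least $w$. For every integer $1\le p\le N$,*
$$\Pr\Big(\sum_iy_iW_i\ge\tfrac13w\sqrt{pN}\Big)\ge e^{-3p}.$$

*Proof.* Split the indices into $p$ groups, each containing at least $N/(2p)$ of the large weights. The sum $X$ over a group is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Paley–Zygmund, $X\ge\frac w2\sqrt{N/(2p)}$ with probability at least $3/32>e^{-3}$. The groups are independent. ∎

### B.2 Proof of Theorem 3, Part 1, and the Inner Term

Let $p=\lfloor\frac13\ln\frac1{32\delta}\rfloor$. Then $p\ge1$, $p\asymp\lambda$ and $e^{-3p}/32\ge\delta$. Put
$$k=\big\lfloor\varepsilon\min\{n,(pH^{2a})^{1/(1+2a)}\}\big\rfloor.$$
Since $H\ge n$, we have $k\to\infty$ as $n\to\infty$. It suffices to attain the orders $\min\{1,\sqrt{p/n}\}$ and $k/n$ on separate problems.

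The constant losses $f_i=M(1-y_i')/2$ attain the first order, by Lemma 7. If $p>k/32$, they attain the second too. So assume $p\le k/32$.

**The problem.** Let $V=\{\pm1\}^k$. By a volume argument, the unit ball of $\mathbb R^k$ contains points $z_v$, $v\in V$, at pairwise distance at least $1/2$. Put
$$u_v=\big(z_v/2,\ \sqrt{1-\|z_v\|^2/4}\big)\in\mathbb R^{k+1},\qquad K_v=\{u_v,-u_v\}.$$
These sets are separated by $\Delta=1/4$. The input set is $[k]\sqcup V\sqcup\{\star\}$. For a support point $(x,y)$, the task loss is

- $\Phi-y\psi_{\xi_j}$ if $x=j\in[k]$, where $\xi_j(v)=v_j$;
- $\Phi-yh_{u_v}$ if $x=v\in V$;
- $\Phi$ if $x=\star$.

The rule draws unlabeled points until it finds the input it wants. For tasks $i\le k$ it labels $x=i$, and then sets $v=(y_1,\dots,y_k)$. For $k<i\le2k$ it labels $x=v$. For the remaining tasks it labels $\star$.

**The gap.** The iterates stay on the line $\mathbb Ru_v$, because on that line all the gradients used are parallel to $u_v$. On the line, $y_j\psi_{\xi_j}(\theta)=\eta\zeta(\|\theta\|)$ for every $j\le k$. Therefore
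$$n\cdot\operatorname{gap}=k\eta\,\zeta(\|\theta_T\|)+h_{u_v}(\theta_T)\sum_{k<i\le2k}y_i.\tag{9}$$

**Escape.** Until its absolute value first reaches $\rho$, the coordinate $\langle\theta_t,u_v\rangle$ follows the linear recursion
$$X_t=\Big(1+\frac at\Big)X_{t-1}+\frac{c\eta}t\,y_{i_t}\mathbf 1\{k<i_t\le2k\},\qquad X_0=0.$$
Thus $X_{T_1}=\sum_{k<i\le2k}y_iW_i$, with weights $W_i\ge0$ that depend only on $I$. By (8), every frequent index has $W_i\ge\frac{c\eta c_1}{18k}(H/k)^a$. The labels are independent of $I$. By Lemmas 6 and 7, with probability at least $e^{-3p}/32$,
$$X_{T_1}\ge c_2\sqrt{p/k}\,(H/k)^a\ge c_2\,\varepsilon^{-a-1/2}>\rho$$
when $\varepsilon$ is small. On this event the true run reaches radius $\rho$ by time $T_1$. Lemma 5 and (9) then give $\operatorname{gap}=\eta k/n$.

**Expectation.** Take $p=1$. The first term of (9) is always nonnegative, and the second has mean absolute value at most $3\rho\eta\sqrt k$. So
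$$n\,\mathbb E\operatorname{gap}\ge\eta ke^{-3}/32-3\rho\eta\sqrt k,$$
which is of order $k$ for $n\ge n_0$.

**The inner term.** Use the same functions as point losses of the inner loop, with $(m,T,1)$ in place of $(n,T,r)$ and with initial point $0$ for every $\theta$. Apply the same rule within each task. The task losses are then i.i.d. and constant in $\theta$, and $\mathbb E[\mathcal R-\mathcal L]$ is the expected gap just bounded. ∎

### B.3 Proof of Theorem 3, Part 2

With two candidates, the rule can no longer name a direction. Instead, it spreads a codeword over many tasks. Let
$$k=\big\lfloor\varepsilon\min\{n,H^{2a/(1+2a)}\}\big\rfloor,\qquad\alpha_t=\frac c{\max\{t,3rk\}}.$$

**Step 1: an auxiliary run.** Let $z_t\in\mathbb R^n$ be the run from $0$ on the functions $\Phi-h_{e_i}$, where $e_i$ are the coordinate vectors. Its only randomness is $I$. Let $\tau$ be the first time that $\|z_t\|>3\rho$. For $t\le\min\{\tau,T\}$, writing $s=\|z_{t-1}\|$ and $\chi_t=\chi(s)$, we have
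$$z_t=\nu_tz_{t-1}+\alpha_t\eta\chi_te_{i_t},\qquad\nu_t=1+\alpha_t\,\frac{P(s)+\eta\chi'(s)z_{t-1,i_t}}s.$$
Here $\nu_t=1+\gamma\alpha_t$ when $s\le\rho$, including $s=0$. By (7), we always have $1+\gamma\alpha_t/6\le\nu_t\le1+\gamma\alpha_t$. With $\Lambda_t=\prod_{j\le t}\nu_j$,
$$z_t=\eta\Lambda_tb_t,\qquad b_t=\sum_{j\le t}\frac{\alpha_j\chi_j}{\Lambda_j}e_{i_j}.$$

The first $3rk$ step sizes sum to $c$. By (7), during these steps $\Lambda_t\le e^a$, $\|z_t\|\le\rho$ and $\chi_t=1$. Hence, for $3rk\le t\le\min\{\tau,T\}$,
$$b_{t,i}\ge\frac{ce^{-a}}{18k}\quad\text{for every frequent }i.\tag{10}$$

For an upper bound, let $\bar\alpha_j=\alpha_j\prod_{l\le j}(1+\gamma\alpha_l/6)^{-1}$ and $\bar b=\sum_{j\le T}\bar\alpha_je_{i_j}$. Then $0\le b_t\le\bar b$ coordinatewise, and telescoping gives $\sum_j\bar\alpha_j\le6/\gamma$. The indices are independent, so
$$\mathbb E\|\bar b\|^2\le\sum_j\alpha_j^2+\Big(\sum_j\frac{\bar\alpha_j}{\sqrt{n_j}}\Big)^2\le\frac{c^2}k+\frac{(2c+6/\gamma)^2}{3k}=:\frac{C_1}k,$$
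where the second sum is split at $j=3rk$.

Let $\mathcal E$ be the event that at least $k/32$ indices are frequent and $\|\bar b\|^2\le64C_1/k$. By Lemma 6 and Markov's inequality, $\Pr(\mathcal E)\ge1/64$.

On $\mathcal E$, (10) gives $\|z_{3rk}\|\ge c_3\eta/\sqrt k$. All coordinates are nonnegative, so each later step multiplies the norm by at least $1+a/t$ until it reaches $\rho$. By (8), this happens by time $T_1$ if $\varepsilon$ is small enough in terms of $\eta$. Lemma 5 then gives $\tau\le T$.

Define $\mu_i=\min\{z_{\tau,i}^2/\|z_\tau\|^2,\ 1/k\}$. On $\mathcal E$, (10) implies
$$\sum_{i>k}\mu_i\ge\mu_*:=\frac1{32}\min\Big\{1,\frac{c^2e^{-2a}}{18^2\cdot64\,C_1}\Big\},\qquad\sum_i\mu_i^2\le\frac1k.\tag{11}$$
The constant $\mu_*$ depends only on $c$ and $\gamma$. We may therefore fix $\Delta=\mu_*/8$, then $\eta$, then $\varepsilon$, then $n_0$.

**Step 2: the problem.** Let $d=9n^2$ and $p=\lfloor k\mu_*^2/768\rfloor$, and let $V$ have $\lceil e^{3p}\rceil$ elements. Given a code $\xi:[d]\times V\to\{\pm1\}$, define on the unit sphere of $\mathbb R^d$
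$$J_v(\omega)=\sum_{x\in[d]}\xi(x,v)\min\{\omega_x^2,1/k\},\qquad K_v=\{\omega:J_v(\omega)\ge J_w(\omega)+2\Delta\text{ for all }w\ne v\}.$$
By Cauchy–Schwarz, each $J_v$ is $2$-Lipschitz on the sphere. The function $J_v-J_w$ differs by at least $4\Delta$ between $K_v$ and $K_w$, so these sets are separated by $\Delta$.

The input set is $[d]$, and the task loss is
$$\Phi-y\,h_{e_x}-y'\,\psi_{\xi(x',\cdot)}.$$
For $i\le k$, the rule labels the first of its two candidates. It then chooses $v^*$ to maximize $\sum_{i\le k}y_i'\,\xi(x_i',v)$. For $i>k$, it labels the first candidate with $\xi(x,v^*)=1$, or the first candidate if neither qualifies.

**Step 3: a good code exists.** Draw the entries of the code as independent signs. With probability at least $1/2$, the $2n$ candidates and the $n$ query inputs are all distinct. Condition on such inputs and on an index sequence in $\mathcal E$. The rows of the code at these inputs are then independent.

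Probes have zero gradient on the ball of radius $3\rho$. Hence $\theta_t=\sum_iz_{t,i}\,y_i\,e_{x_i}$ for $t\le\tau$, and $\omega=\theta_\tau/\|\theta_\tau\|$ satisfies
$$J_v(\omega)=\sum_i\mu_i\,\xi(x_i,v).$$

The products $y_i'\xi(x_i',v)$ are independent signs over all pairs $(i,v)$. By Lemma 7 and the size of $V$, with probability at least $1-1/e$,
$$\sum_{i\le k}y_i'\,\xi(x_i',v^*)\ge\tfrac13\sqrt{pk}.$$
With conditional probability at least $1/2$, the corresponding sum over $i>k$ is nonnegative.

Now condition also on the query labels and query rows, which fixes $v^*$. The selected rows $\xi(x_i,\cdot)$ are independent over $i$. The entry $\xi(x_i,v)$ has mean $1/2$ if $i>k$ and $v=v^*$, and mean zero otherwise. By Hoeffding's inequality and (11), all the $J_v(\omega)$ lie within $\mu_*/8$ of their means, except with probability
$$2|V|e^{-k\mu_*^2/128}\le4e^{-k\mu_*^2/256}\le\tfrac12.$$
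When they do, $J_{v^*}(\omega)-J_w(\omega)\ge\mu_*/4=2\Delta$ for all $w\ne v^*$, so $\omega\in K_{v^*}$.

Suppose all these events hold. After time $\tau$ the pushes vanish. On the ray through $\omega$, the gradients of $\Phi$ and of all probes are radial. By the proof of Lemma 5, the run moves outward along this ray and ends at radius at least $4\rho$. Therefore
$$n\cdot\operatorname{gap}=\eta\sum_{i\le n}y_i'\,\xi(x_i',v^*)\ge\tfrac13\eta\sqrt{pk}\ge c_4k.$$
The total probability is at least $\frac1{64}\cdot\frac12\cdot(1-\frac1e)\cdot\frac12\cdot\frac12>10^{-3}$. Some fixed code does at least as well as the average. ∎

## C Further Remarks

**Condition A2 cannot simply be dropped.** In Appendix B.2, give every input in $V$ the label $+1$. The conditional mean of a pushing task then depends on the history through $v$. On the event of Lemma 6, $X_{T_1}$ is at least a constant times $(H/k)^a$. So $k=\lfloor\varepsilon n\rfloor$ suffices for escape, and the gap is of constant order with probability at least $1/32$, already at $T=rn$.

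**The benchmark for passive runs.** Zhang et al. [11] state an expected uniform stability bound $O(T^a\log n/n^{1+a})$ for $T>n$, assuming only Lipschitz continuity and smoothness. It does not hold in that generality.

Take $d=1$, $T=2n$, $\alpha_t=c/t$ and indices uniform on $[n]$. On a sample of $n$ copies of $\Phi$, the run stays at $0$. Replace one copy by $\Phi-h_1$ and put $t_0=\lfloor\varepsilon T^{a/(1+a)}\rfloor$. With probability at least $t_0/(2n)$, the new function is drawn by time $t_0$, which moves the iterate by at least $\eta c/t_0$. By the product estimate in (8), for small $\varepsilon$ the iterate then reaches $\rho$ by time $T_1$. By Lemma 5, the final value of $\Phi$ is at least $3\gamma\rho^2$ below $\Phi(0)$. The expected stability is thus $\Omega(n^{-1/(1+a)})$, which exceeds $O(\log n/n)$.
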